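# Marchenko–Pastur Hardness and Optimal Performance Guarantees for Scalar Sensor Selection with an Isotropic Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $k$ out of $N$ scalar linear sensors for an $n$-dimensional unknown with an isotropic Gaussian prior. Two standard objectives, the reduction in the trace of the inverse Gramian (Bayesian A-optimality) and the minimum eigenvalue, are not submodular. We determine the approximation threshold of both, assuming $\mathrm{P}\ne\mathrm{NP}$. For the first it is $3/4$, and we also find it as a function of the signal-to-noise ratio. For the second it is $(1-\sqrt{n/k})^2$ for every fixed ratio $k/n\ge1$. Deterministic polynomial-time algorithms come within any fixed $\varepsilon$ of these values. Both hardness results follow from one theorem. Given a list of unit vectors, it is NP-hard to tell whether some $k$ of them form a nearly tight frame, or whether no $k$ of them do appreciably better, in regularized inverse trace or minimum eigenvalue, than independent random directions. The theorem also shows that the base $e$ in the known $e^{n+o(n)}$ approximation for determinant maximization is optimal.

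**Keywords:** non-submodular functions, sensor selection, experimental design, hardness of approximation, Marchenko–Pastur law

## 1. Introduction

Many tasks in estimation, control and experimental design ask for a few measurements that say as much as possible about an unknown vector. When the objective is monotone and submodular, the greedy algorithm attains a fraction $1-1/e$ of the optimum (Nemhauser et al., 1978), and doing better in general is NP-hard (Feige, 1998). Two of the most used objectives, the trace of the inverse Gramian and its minimum eigenvalue, fall outside this theory.

A common response is to measure how far they are from submodularity (Bian et al., 2017; Chamon and Ribeiro, 2017). Gupta, Pequito and Bogdan (2018) treat these two objectives, for scalar sensors and an isotropic prior, by comparing their marginal gains with those of a surrogate. Their guarantee for the trace is at most the ratio of the prior precision to the largest eigenvalue of the full Gramian, so it can be arbitrarily small. Such bounds leave open whether the loss comes from the analysis or from the problem. We therefore ask:

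- Does the trace objective admit a guarantee that is independent of the data?
- What is the best guarantee that any efficient algorithm can have, for each objective?
- What sets this limit?

For both objectives, the limit is set by the Marchenko–Pastur law.

**Main contributions.** All results concern scalar sensors, an isotropic prior (or none), and a cardinality constraint.

**Spectral hardness.** Even when a list of unit vectors contains a nearly tight frame, it is NP-hard to select vectors that beat random directions by a constant margin in regularized inverse trace or minimum eigenvalue (Theorem 1).

**Trace of the inverse.** The threshold for maximizing the variance reduction is $3/4$. If each sensor has signal-to-noise ratio at most $\nu\le2$, it is $4(1+\nu)/(1+\sqrt{1+4\nu})^2$ (Theorem 4). This non-submodular objective is thus easier to approximate than a general monotone submodular one.

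**Minimum eigenvalue.** For each fixed $k/n\ge 1$, the threshold is $(1-\sqrt{n/k})^2$ (Theorem 5). In particular, no constant factor is achievable at $k=n$ unless $\mathrm P=\mathrm{NP}$.

## 2. Preliminaries

Let $\Omega=\{1,\dots,N\}$ and $1\le k\le N$. Sensor $s$ reports $x_s^T\theta$ plus independent standard Gaussian noise, where $x_s\in\mathbb Q^n$. The prior precision of $\theta$ is $\beta^2I$, with $\beta^2>0$ rational. Put
$$V_S=\sum_{s\in S}x_sx_s^T,\qquad W_S=\beta^2I+V_S .$$
Subject to $|S|\le k$, we maximize one of
$$f_A(S)=\operatorname{tr}W_\emptyset^{-1}-\operatorname{tr}W_S^{-1},\qquad f_E(S)=\lambda_{\min}(W_S)-\beta^2=\lambda_{\min}(V_S).$$
Both are non-decreasing. We write $OPT$ for the optimum and $\Omega^*$ for an optimal set of size $k$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^TB$.

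**Definition 1.** A maximization problem has *threshold* $\rho$ if, for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm attains $(\rho-\varepsilon)OPT$, and attaining $(\rho+\varepsilon)OPT$ is NP-hard.

**Definition 2.** For $m\ge1$ and $t>0$, let $g_m(t)$ be the unique positive solution $g$ of
$$(1/g-t)(1+g)=m. \tag{1}$$

The left side of (1) decreases in $g$ with slope at most $-t$. If $V$ is the sum of the outer products of $mn$ independent uniform unit vectors, then $\frac1n\operatorname{tr}(tI+V)^{-1}\to g_m(t)$. The limiting spectral law has lower edge $(\sqrt m-1)^2$ (Marchenko and Pastur, 1967). These facts explain our constants but are not used in the proofs.

A *Label Cover* instance is a simple bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ with left degree $d_U$ and right degree $d_V$, together with maps $\pi_e:\Sigma\to\Gamma$ on its edges. A labeling $(\sigma_u),(\gamma_v)$ satisfies $e=(u,v)$ if $\pi_e(\sigma_u)=\gamma_v$. The *value* is the largest fraction of edges that a labeling satisfies. We use two published results.

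**Fact 1** (Arora et al., 1998; Raz, 1998; regular form in Feige, 1998). *For each $\xi>0$ there are constants $d_U,d_V$ and finite alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish value $1$ from value at most $\xi$.*

**Fact 2** (Meckes, 2019, Theorem 5.17). *Let $F$ be a real function of finitely many independent Haar matrices in $SO(b)$. If $F$ is $\ell$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then*
$$\Pr(|F-\mathbb EF|\ge\delta)\le2\exp\!\big(-(b-2)\delta^2/(24\ell^2)\big).$$

## 3. Results

We first state the hardness theorem and then give the two algorithms that match it.

### 3.1 Hardness at the Marchenko–Pastur law

**Theorem 1.** *Fix a rational $m\ge1$ and $\varepsilon\in(0,1)$. Given a list of unit vectors in $\mathbb Q^n$, with $n\ge1/\varepsilon$ and $k=mn$ an integer, it is NP-hard to distinguish the following cases.*

***Yes.*** *Some set $S$ of size $k$ has $V_S\succeq(m-\varepsilon)I$. If $m=1$, it has $V_S=I$.*

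***No.*** *Every set $S$ of size at most $k$ satisfies*
$$\tfrac1n\operatorname{tr}(tI+V_S)^{-1}\ge g_m(t)-\varepsilon\quad\text{for all }t\ge\varepsilon, \tag{2}$$
$$\lambda_{\min}(V_S)\le(\sqrt m-1)^2+\varepsilon. \tag{3}$$
*Inequality (2) also holds for multisets of size at most $k$.*

*Proof (sketch).* The full proof is in Appendix A. Each right vertex of a Label Cover instance receives a block of coordinates, and each of its labels receives a rotation of that block. Each labeled left vertex receives vectors spread nearly evenly over the neighboring blocks. A satisfying labeling uses one rotation per block, and its vectors fit together into a nearly tight frame.

If the value is small, then in most blocks every selection is divided among many rotations, apart from pieces of small rank. For Haar rotations, integration by parts gives the resolvent equations of a Gaussian matrix with one extra term, and the division makes that term small. Cauchy–Schwarz then shows that no solution of these equations beats the Marchenko–Pastur law.

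The selection may depend on the rotations. However, for blocks of dimension $b$ there are only $e^{O(b)}$ local selections, while deviations have probability $e^{-\Omega(b^2)}$. One fixed table of rotations therefore works for every instance and every selection. ∎

### 3.2 Matching performance bounds

Define
$$\rho(\nu)=\begin{cases}\dfrac{4(1+\nu)}{(1+\sqrt{1+4\nu})^2},&0<\nu\le2,\\[2mm] 3/4,&\nu\ge2.\end{cases}$$
For $\nu\le2$, let $a_\nu\in(0,\frac12]$ solve $a=\nu(1-a)^2$. Then
$$\rho(\nu)=a_\nu\frac{1+\nu}{\nu}=1-a_\nu+a_\nu^2\ge\tfrac34. \tag{4}$$

For the first algorithm, rescale so that $\beta=1$. For $p\in[0,1]^N$ put
$$V_p=\sum_sp_sx_sx_s^T,\qquad f(p)=\operatorname{tr}V_p(I+V_p)^{-1}.$$
On sets, $f$ equals $f_A$. Let $\mu_p$ be the product distribution with marginals $p$. Let $\mathbb E_p$ denote expectation under
$$\Pr\nolimits_p(S)=\mu_p(S)\,\frac{\det(I+V_S)}{\det(I+V_p)},$$
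the regularized determinantal process of Dereziński, Liang and Mahoney (2020). Finally, put $\hat f(S)=f(S)\,k/\max\{k,|S|\}$.

> **Algorithm 1: Determinantal rounding**
> 1. Approximately maximize the concave function $\min\{f(p),\,k-\|p\|_1\}$ on $[0,1]^N$. Scale $p$ down so that $f(p)$ is at most, and close to, the value found.
> 2. For $s=1,\dots,N$, set $p_s$ to whichever of $0,1$ gives the larger $\mathbb E_p\hat f$. Call the resulting set $S$.
> 3. While $|S|>k$, delete a sensor minimizing $x_s^T(I+V_S)^{-1}x_s$.

**Theorem 2.** *Suppose $\|x_s\|^2\le\nu\beta^2$ for all $s$. For each $\varepsilon>0$, Algorithm 1 finds a set $S$ with $|S|\le k$ and*
$$f_A(S)\ge\Big(\rho(\nu)-\frac1{2\sqrt k}-\varepsilon\Big)OPT,$$
*in time polynomial in the input size and $\log(1/\varepsilon)$.*

For the second algorithm, let $k>n$, $a=\sqrt{n/k}$ and $T=ka/(1-a)$. Define
$$\mathcal B(S)=\max_{z<\lambda_{\min}(V_S)}\{\log\det(V_S-zI)+Tz\}.$$

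> **Algorithm 2: Barrier exchange**
> 1. Guess $OPT$ within a factor $1+\varepsilon$, and rescale so that $1\le OPT\le1+\varepsilon$.
> 2. Start from any set of size $k$. Exchange one sensor at a time while an exchange raises $\mathcal B$ by an amount of order $\varepsilon/k$.

**Theorem 3.** *For $k>n$ and $\varepsilon\in(0,1)$, Algorithm 2 finds a set $S$ of size $k$ with*
$$f_E(S)\ge\big((1-\sqrt{n/k})^2-2\varepsilon\big)OPT,$$
*in time polynomial in the input size and $1/\varepsilon$.*

Theorems 2 and 3 are proved in Appendices B and C.

## 4. Applications

### 4.1 Trace of the inverse Gramian

**Theorem 4.** *For scalar sensors, an isotropic prior and a cardinality constraint, maximizing $f_A$ has threshold $3/4$. For each fixed rational $\nu>0$, the instances with $\max_s\|x_s\|^2\le\nu\beta^2$ have threshold $\rho(\nu)$. This remains true if all $x_s$ are unit vectors and $\beta^2=1/\nu$.*

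*Proof.* Enumerate all feasible sets if $k\le\varepsilon^{-2}$. Otherwise apply Theorem 2 with accuracy $\varepsilon/2$.

For hardness with $\nu\le2$, apply Theorem 1 with $m=1$ and $t=\beta^2=1/\nu$. By (1), $1-tg_1(t)=a_\nu$. The normalized optimum $\beta^2OPT/n$ is therefore at least $\nu/(1+\nu)$ in the Yes case and at most $a_\nu+t\varepsilon$ in the No case. By (4), the ratio tends to $\rho(\nu)$ as $\varepsilon\to0$.

For $\nu>2$, take a rational point $(c,c')$ on the unit circle with $\nu c^2$ just below $2$. Replace each $x_s$ by the unit vector $(cx_s,c')$. We have $\beta^2f_A(S)=\operatorname{tr}\phi(\nu K_S)$, where $\phi(\lambda)=\lambda/(1+\lambda)$ and $K_S$ is the matrix of inner products of the selected vectors. The replacement turns $K_S$ into $c^2K_S$ plus a positive semidefinite matrix of rank one. By interlacing, the new normalized objective is within $1$ of the old one at signal-to-noise ratio $\nu c^2$. Since $n\ge1/\varepsilon$, the gap ratio can be made arbitrarily close to $\rho(2)=3/4$. ∎

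Gupta et al. (2018, Figure 2) plot guarantees against $\beta$ for unit vectors. Theorem 4 gives the optimal worst-case curve in that setting. Table 1 compares it with the greedy guarantee obtained from the submodularity ratio bound $1/(1+\nu)$ of Harshaw et al. (2019).

| $\nu$ | 0.1 | 0.5 | 1 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Greedy guarantee $1-e^{-1/(1+\nu)}$ | 0.597 | 0.487 | 0.393 | 0.283 | 0.087 | 0 |
| Threshold $\rho(\nu)$ | 0.923 | 0.804 | 0.764 | 0.75 | 0.75 | 0.75 |

*Table 1: Performance bounds for the trace objective.*

### 4.2 Minimum eigenvalue

**Theorem 5.** *Fix a rational $m\ge1$. For scalar sensors and $k=mn$, maximizing $f_E$ over sets of size at most $k$ has threshold $(1-1/\sqrt m)^2$. The hardness holds for unit vectors.*

*Proof.* Theorem 3 gives the algorithm for $m>1$, and none is needed for $m=1$. Theorem 1 gives the gap ratio $((\sqrt m-1)^2+\varepsilon)/(m-\varepsilon)$. Let $\varepsilon\to0$. ∎

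### 4.3 Designs without a prior

**Corollary 1.**

1. *For $k=n$ and every constant $c<e$, it is NP-hard to approximate $\max_S\det V_S$ within a factor $c^n$.*
2. *For fixed rational $m>1$ and $k=mn$, it is NP-hard to approximate $\min_S\operatorname{tr}V_S^{-1}$ within any constant below $m/(m-1)$. For $m=1$ it is NP-hard within every constant. Both statements hold with or without repetitions.*

*Proof.* For part 1, take $m=1$. The Yes case has determinant $1$. Equation (1) reads $t=1/(g(1+g))$, so $g_1(t)\le\min\{t^{-1/2},t^{-1}\}$. For $M>1$, integration by parts gives
$$\int_0^Mg_1(t)\,dt=\frac1{1+g_1(M)}+\log\Big(1+\frac1{g_1(M)}\Big)\ge\frac M{1+M}+\log(1+M).$$
In the No case, $\operatorname{tr}V_S\le n$ and (2) give
$$\tfrac1n\log\det(\varepsilon I+V_S)\le\log(1+M)-\int_\varepsilon^M(g_1(t)-\varepsilon)\,dt\le-\frac M{1+M}+2\sqrt\varepsilon+M\varepsilon .$$
Take $M$ large and then $\varepsilon$ small.

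For part 2, the optimum divided by $n$ is at most $1/(m-\varepsilon)$ in the Yes case and at least $g_m(\varepsilon)-\varepsilon$ in the No case. As $\varepsilon\to0$, the latter tends to $1/(m-1)$, or to infinity if $m=1$. ∎

Part 1 matches the base of the $e^{n+o(n)}$ algorithm of Nikolov (2015). Part 2 matches the ratio $k/(k-n+1)$ that Nikolov, Singh and Tantipongpipat (2019) obtain with repetitions.

## 5. Related Work

Guarantees for non-submodular objectives have been derived from the submodularity ratio (Das and Kempe, 2011), its combination with curvature (Bian et al., 2017), approximate supermodularity (Chamon and Ribeiro, 2017), and surrogates with comparable marginals (Gupta et al., 2018). Harshaw et al. (2019) show that $1-e^{-\gamma}$ is optimal for oracle functions with submodularity ratio $\gamma$. That lower bound does not apply to explicit sensor instances. Li (2025) and Mussmann (2026) analyze greedy methods for the residual error $\operatorname{tr}W_S^{-1}$, whose approximation ratio is a different quantity from that of $f_A$.

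Algorithm 1 builds on proportional volume sampling (Nikolov et al., 2019). Dereziński et al. (2020) introduced the distribution we use, and its decomposition and expectation bound are theirs. Their guarantees require $k$ to be a sufficiently large multiple of an effective dimension. Our addition is the relaxation in Step 1 and its comparison with $OPT$, which need no such condition.

Algorithm 2 combines the determinant exchange analysis of Madan et al. (2019) with a barrier in the style of Batson, Spielman and Srivastava (2012). Allen-Zhu et al. (2021) used regularized exchanges to obtain ratio $1-\varepsilon$ for $k=\Omega(n/\varepsilon^2)$. With repetitions allowed, essentially the ratio of Theorem 3 is due to Lau, Wang and Zhou (2025). The main content of Theorem 5 is therefore its hardness half.

Earlier hardness results do not locate these thresholds. Çivril and Magdon-Ismail (2009) proved NP-hardness of column selection for the volume and the smallest singular value. Di Summa et al. (2015) proved $c^n$-hardness of determinant maximization for some $c>1$. Nikolov et al. (2019) proved hardness of A-design within some constant at $k=n$, and an integrality gap for E-design.

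Our reduction can be viewed as a matrix analogue of the partition systems of Feige (1998). Integration by parts on compact groups is a standard tool (Collins, Guionnet and Maurel-Segala, 2009). The equations it gives here are approximate versions of those for matrices with a variance profile (Hachem, Loubaton and Najim, 2007).

## 6. Conclusion

For scalar sensors, an isotropic prior and a cardinality constraint, the variance reduction has threshold $3/4$. The minimum eigenvalue has threshold $(1-\sqrt{n/k})^2$ at each fixed ratio $k/n$. Each value is the ratio between the performance of random directions and that of a tight frame, taken for the trace at signal-to-noise ratio $2$.

We have not treated anisotropic priors or vector-valued sensors. We also leave open whether the loss $1/(2\sqrt k)$ in Theorem 2 can be removed, and whether the No case of Theorem 1 extends to every convex function of the spectrum.

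## Appendix A. Proof of Theorem 1

Section A.1 gives the reduction. Section A.2 shows that small Label Cover value forces every selection to be dispersed. Section A.3 bounds dispersed selections under random rotations. Section A.4 removes the randomness, and Section A.5 fixes the constants.

### A.1 The reduction

Number the edges at each vertex of a Label Cover instance. For $e=(u,v)$, let $\alpha(e)\in[d_U]$ be its number at $u$ and $\alpha'(e)\in[d_V]$ its number at $v$. Rational points are dense in spheres and in orthogonal groups, so we can choose the following.

- A rational orthogonal $d_U\times d_U$ matrix $H$ with all $H_{\alpha i}^2\le3/d_U$. To obtain it, perturb the Hartley matrix, whose squared entries are at most $2/d_U$.
- For each $D$ with $mD$ an integer, unit vectors $w_1,\dots,w_{mD}\in\mathbb Q^D$ with $(m-\varepsilon)I\preceq\sum_lw_lw_l^T\preceq(m+1)I$. To obtain them, perturb a unit-norm tight frame, which exists by the Schur–Horn theorem. For $m=1$, use the standard basis.

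Put $b=d_VD$. The ambient space has one block $\mathbb R^b=\mathbb R^{d_V}\otimes\mathbb R^D$ for each $v\in\mathcal V$, so $n=|\mathcal V|b=|\mathcal U|d_UD$. Each pair $(v,\gamma)\in\mathcal V\times\Gamma$ has a rotation $O_{v\gamma}\in SO(b)$. The constant $D$ and the rotations are chosen in Section A.4.

There is one sensor for each $s=(u,\sigma,i,l)\in\mathcal U\times\Sigma\times[d_U]\times[mD]$. Block $v$ of $x_s$ is zero unless $e=(u,v)$ is an edge, in which case it equals
$$O_{v,\pi_e(\sigma)}\,y_{sv},\qquad y_{sv}=H_{\alpha(e),i}\;\mathbf e_{\alpha'(e)}\otimes w_l .$$
Each $x_s$ is a unit vector.

Suppose $(\sigma_u),(\gamma_v)$ satisfies every edge. Select the $mn$ sensors $(u,\sigma_u,i,l)$. The rows of $H$ are orthonormal, so summing over $i$ cancels the terms between different edges at $u$. Hence $V_S$ is block diagonal, with blocks
$$O_{v\gamma_v}\Big(I\otimes\sum_lw_lw_l^T\Big)O_{v\gamma_v}^T .$$
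This gives the Yes case for any choice of rotations.

### A.2 Selections are dispersed

A *pattern* is a finite family of real $b\times k$ matrices $Y_{v\gamma}$, with $v\in\mathcal V'$ and $\gamma\in\Gamma$, such that for each $v$ the matrices $Y_{v\gamma}$ have disjoint column supports. Put $n'=b|\mathcal V'|$ and $C_v=\sum_\gamma Y_{v\gamma}^TY_{v\gamma}$. Given rotations, let $X$ be the $n'\times k$ matrix whose block row $v$ is $\sum_\gamma O_{v\gamma}Y_{v\gamma}$. That block row has squared Frobenius norm $\operatorname{tr}C_v$.

Call the pattern *$(L,\eta,\Lambda)$-dispersed* if:

- **(P1)** $\operatorname{tr}C_v\le Lb$ for all $v$, and $\sum_v\operatorname{tr}C_v\le k\le Ln'$.
- **(P2)** $\sum_\gamma\langle O_{v\gamma}Y_{v\gamma},\Psi\rangle^2\le\eta b^2$ for all $v$, all rotations, and all real $b\times k$ matrices $\Psi$ with $\|\Psi\|\le1$.
- **(P3)** $\|\sum_vC_v\|\le\Lambda$.

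A set $S$ of $k$ sensors defines a pattern on any $\mathcal V'\subseteq\mathcal V$. Column $s=(u,\sigma,i,l)$ of $Y_{v\gamma}$ is $y_{sv}$ if $e=(u,v)$ is an edge with $\pi_e(\sigma)=\gamma$, and is zero otherwise. Then $XX^T$ is the principal submatrix of $V_S$ on the blocks in $\mathcal V'$.

These patterns satisfy (P3) with $\Lambda=(m+1)d_U|\Sigma|$. To see this, stack all the $Y_{v\gamma}$ vertically. Column $s$ of the stack has the form $h_{u\sigma i}\otimes w_l$. The vectors $h_{u\sigma i}$ have norm at most $1$, and their supports are disjoint for different $u$. So the sum of the outer products of the columns is at most $\Lambda I$. By Cauchy–Schwarz, we also have $\|X\|^2\le|\Gamma|\Lambda$.

**Lemma 1.** *Let $L\ge4m$ and $\eta>0$. Suppose the instance has value at most $\xi$, where $(6+2Lm)\sqrt\xi\le\eta m/L$. Then every set $S$ of size $k$ defines an $(L,\eta,\Lambda)$-dispersed pattern on some $\mathcal V'$ with $|\mathcal V'|\ge(1-2m/L)|\mathcal V|$.*

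*Proof.* Let $q_{u\sigma}$ be the number of selected sensors of the form $(u,\sigma,\cdot,\cdot)$, divided by $d_UD$. The average over $u$ of $\sum_\sigma q_{u\sigma}$ is $m$. Call $u$ *heavy* if this sum exceeds $\xi^{-1/2}$, and *light* otherwise. Let $\vartheta_v$ be the fraction of neighbors of $v$ that are heavy. By regularity and Markov's inequality, $\vartheta_v$ has average at most $m\sqrt\xi$.

Put
$$\omega_v=\max_\gamma\frac1{d_V}\sum_{\substack{e=(u,v)\\u\text{ light}}}\ \sum_{\sigma:\pi_e(\sigma)=\gamma}q_{u\sigma}.$$
Give each $v$ a maximizing label. Give each light $u$ a random label that equals $\sigma$ with probability at least $\sqrt\xi\,q_{u\sigma}$. The expected fraction of satisfied edges is at least $\sqrt\xi$ times the average of $\omega_v$. That average is therefore at most $\sqrt\xi$.

Split $Y_{v\gamma}=Y'_{v\gamma}+Y''_{v\gamma}$ into the columns from light and heavy vertices. The bound on the entries of $H$ gives $\|Y'_{v\gamma}\|_F^2\le3b\omega_v$. Let $\|\Psi\|\le1$. The column supports are disjoint and $\|\Psi\|_F^2\le b$, so
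$$\sum_\gamma\langle O_{v\gamma}Y'_{v\gamma},\Psi\rangle^2\le3b^2\omega_v .$$
Each $Y''_{v\gamma}$ has at most $\vartheta_vb$ nonzero rows. Its squared nuclear norm is thus at most $\vartheta_vb\|Y''_{v\gamma}\|_F^2$, and
$$\sum_\gamma\langle O_{v\gamma}Y''_{v\gamma},\Psi\rangle^2\le\vartheta_vb\operatorname{tr}C_v .$$

Let $\mathcal V'$ consist of those $v$ with $\operatorname{tr}C_v\le Lb$ and $6\omega_v+2L\vartheta_v\le\eta$. These vertices satisfy (P2). Since $\sum_{v\in\mathcal V}\operatorname{tr}C_v=k$, Markov's inequality shows that each of the two conditions excludes at most a fraction $m/L$ of $\mathcal V$. Finally, $n'\ge n/2$ gives $k\le Ln'$. ∎

### A.3 Dispersed patterns under random rotations

**Lemma 2.** *Fix $L,\eta,\Lambda$. Consider a sequence of $(L,\eta,\Lambda)$-dispersed patterns with $b\to\infty$, and let the rotations be independent and Haar distributed.*

*(a) For fixed $t>0$, the number $g=\frac1{n'}\mathbb E\operatorname{tr}(tI+XX^T)^{-1}$ satisfies*
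$$(1/g-t)(1+g)\le k/n'+c\eta+o(1).$$

*(b) Fix $z,\delta>0$. If the expected number of eigenvalues of $XX^T$ below $z+\delta$ is $o(n')$, then*
$$(1+\sqrt z)^2\le k/n'+c\eta+o(1).$$

*The constant $c$ depends only on $(L,t)$ in (a) and on $(L,z,\delta)$ in (b). In particular, it does not depend on $\Lambda$ or $\eta$.*

*Proof.* In case (a), put $z=-t$ and $\delta=t$. In both cases, call an eigenvalue of $XX^T$ *exceptional* if it is below $z+\delta$. The expected number $e_0$ of exceptional eigenvalues is $o(n')$. Below, $c$ may change from line to line but depends only on $L,z,\delta$. The $O$ and $o$ terms may also depend on $\Lambda$ and $\eta$. Let $P_v$ be the projection onto block $v$.

**Step 1: resolvents.** Let $\tau>0$ tend to $0$ so slowly that $b\tau^4\to\infty$ and $e_0/\tau^2=o(n')$. Define
$$G=(XX^T-(z+\mathrm i\tau)I)^{-1},\qquad\Phi=GX,\qquad R=I-X^TGX .$$
By the singular value decomposition, these have norm $O(1/\tau)$ for every real $X$.

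Let $G_0$ be the function $\lambda\mapsto1/\max\{\lambda-z,\delta\}$ applied to $XX^T$. Put $\Phi_0=G_0X$ and $R_0=I-X^TG_0X$. These three matrices are real and have norm at most $c$.

The singular values of $G-G_0$, $\Phi-\Phi_0$ and $R-R_0$ are $O(\tau)$ at non-exceptional eigenvalues and $O(1/\tau)$ at exceptional ones. Hence
$$\mathbb E\big(\|G-G_0\|_F^2+\|\Phi-\Phi_0\|_F^2+\|R-R_0\|_F^2\big)=o(n'). \tag{5}$$

Put
$$\hat g_v=\tfrac1b\operatorname{tr}P_vG,\qquad g_v=\tfrac1b\,\mathbb E\operatorname{tr}P_vG_0,\qquad\bar R=\mathbb ER_0 .$$
We have $G_0\succeq(XX^T+(|z|+\delta)I)^{-1}$. Jensen's inequality and (P1) give
$$(L+|z|+\delta)^{-1}\le g_v\le\delta^{-1}. \tag{6}$$

The derivatives of $G$ and $\Phi$ with respect to $X$, in a direction $Z$, are
$$\dot G=-GZ\Phi^T-\Phi Z^TG,\qquad\dot\Phi=GZR-\Phi Z^T\Phi. \tag{7}$$
So $\hat g_v$ is $O(\tau^{-2}b^{-1/2})$-Lipschitz in $X$. By (P3) and the disjoint supports, $X$ is $\sqrt\Lambda$-Lipschitz in the rotations. Fact 2, applied to real and imaginary parts, gives $\operatorname{Var}\hat g_v=o(1)$ uniformly in $v$. Also $\frac1b\sum_v|\operatorname{tr}P_v(G-G_0)|^2\le\|G-G_0\|_F^2$. With (5), this yields
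$$b\sum_v\mathbb E|\hat g_v-g_v|^2=o(n'). \tag{8}$$

**Step 2: integration by parts.** For $j=(v,\gamma)$, let $X_j$ be the $n'\times k$ matrix with $O_{v\gamma}Y_{v\gamma}$ in block row $v$ and zeros elsewhere. Let $A$ range over the matrices $\mathbf e_i\mathbf e_{i'}^T-\mathbf e_{i'}\mathbf e_i^T$ with $i<i'$ in block $v$. For every square matrix $B$,
$$\sum_AA^2=-(b-1)P_v,\qquad\sum_AA^TBA=\operatorname{tr}(P_vB)P_v-P_vB^TP_v .$$

Fix a deterministic real $k\times k$ matrix $M$ with $\|M\|\le1$. Replacing $X_j$ by $e^{hA}X_j$ preserves the joint law. Thus the derivative of $\operatorname{tr}(M(AX_j)^T\Phi)$ at $h=0$ has mean zero. Apply (7) with $Z=AX_j$ and sum over $A$:
$$\begin{aligned}(b-1)\,\mathbb E\operatorname{tr}(MX_j^T\Phi)=\mathbb E\big[\,&b\hat g_v\operatorname{tr}(MX_j^TX_jR)+\operatorname{tr}(X_j^T\Phi)\operatorname{tr}(X_j^T\Phi M)\\&-\operatorname{tr}(MX_j^TGX_jR)-\operatorname{tr}(MX_j^TX_j\Phi^TP_v\Phi)\big].\end{aligned} \tag{9}$$
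Multiply by $a_v/b$, for deterministic $a_v\in[-1,1]$, and sum over all $j$. We estimate each term uniformly in $(a_v)$ and $M$.

*The left side.* Since $\|X\|_F^2\le k\le Ln'$, (5) shows that it equals $\mathbb E\sum_va_v\operatorname{tr}(MX^TP_vG_0X)+o(n')$.

*The last two terms.* Before division by $b$, each is $O(\tau^{-2}\|X_j\|_F^2)$. Their total is $O(k/(b\tau^2))=o(n')$.

*The first term.* It equals $\mathbb E\operatorname{tr}\big(M(\sum_va_v\hat g_vC_v)R\big)$. The numbers $\operatorname{tr}C_vC_{v'}$ are non-negative. So for any complex numbers $h_v$,
$$\Big\|\sum_vh_vC_v\Big\|_F^2\le\sum_v|h_v|^2\operatorname{tr}\Big(C_v\sum_{v'}C_{v'}\Big)\le\Lambda Lb\sum_v|h_v|^2 .$$
By (5), (6), (8) and Cauchy–Schwarz, the first term is $\sum_va_vg_v\operatorname{tr}(MC_v\bar R)+o(n')$.

*The second term.* Define a seminorm by $\mathcal N(\Psi)^2=\frac1b\sum_j|\operatorname{tr}X_j^T\Psi|^2$. Property (P1) gives $\mathcal N(\Psi)^2\le L\|\Psi\|_F^2$ for complex $\Psi$. Property (P2) gives $\mathcal N(\Psi)^2\le\eta n'\|\Psi\|^2$ for real $\Psi$. Hence $\mathcal N(\Phi)$ and $\mathcal N(\Phi M)$ are both at most $c\sqrt{\eta n'}+\sqrt L\|\Phi-\Phi_0\|_F$. The second term has modulus at most
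$$\mathbb E\,\mathcal N(\Phi)\mathcal N(\Phi M)\le c\eta n'+o(n').$$

Write $\kappa$ for any quantity of the form $c\eta+o(1)$. We have shown that
$$\Big|\mathbb E\sum_va_v\operatorname{tr}(MX^TP_vG_0X)-\sum_va_vg_v\operatorname{tr}(MC_v\bar R)\Big|\le\kappa n'. \tag{10}$$

**Step 3: scalar equations.** Work in an orthonormal eigenbasis of the deterministic symmetric matrix $\bar R$, with eigenvalues $r_1,\dots,r_k$. Let $s_{vi}\ge0$ be the $i$th diagonal entry of $C_v$ in this basis, and put $y_i=\sum_vs_{vi}g_v$. By (P1), $\sum_{v,i}s_{vi}\le k$.

In (10), take all $a_v=1$ and let $M$ be diagonal with suitable signs. This gives
$$\sum_i|1-r_i-y_ir_i|\le\kappa n'.$$
Next take $M=I$ and suitable signs $a_v$. The matrix $G_0XX^T-I-zG_0$ has bounded norm and vanishes outside the exceptional eigenspaces. Therefore
$$\sum_v\Big|b(1+zg_v)-\sum_is_{vi}g_vr_i\Big|\le\kappa n'.$$
Since $y_i\,|r_i-(1+y_i)^{-1}|\le|1-r_i-y_ir_i|$, these two estimates combine to give
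$$\sum_v|b(1+zg_v)-F_v|\le\kappa n',\qquad F_v=\sum_i\frac{s_{vi}g_v}{1+y_i}. \tag{11}$$

**Step 4: the extremal inequality.** For $g_*>0$ and $y_i>0$, Cauchy–Schwarz gives
$$(g_v^{-1/2}+g_*^{1/2})^2\le(1+y_i)\Big(\frac1{g_v}+\frac{g_*}{y_i}\Big).$$
Indices with $y_i=0$ contribute nothing to $F_v$. Thus
$$\sum_vF_v\,(g_v^{-1/2}+g_*^{1/2})^2\le\sum_{i:y_i>0}\sum_vs_{vi}\Big(1+\frac{g_*g_v}{y_i}\Big)\le(1+g_*)k .$$
By (6) and (11), whenever $g_*\le c$,
$$\frac1{|\mathcal V'|}\sum_v\varphi(g_v)\le(1+g_*)\frac k{n'}+\kappa,\qquad\varphi(x)=(1+zx)(x^{-1/2}+g_*^{1/2})^2. \tag{12}$$

In case (a), $g$ is the average of the $g_v$, and we take $g_*=g$. The function
$$\varphi(x)=x^{-1}+2\sqrt{g/x}+g-t-2t\sqrt{gx}-tgx$$
is convex. So the left side of (12) is at least $\varphi(g)=(1/g-t)(1+g)^2$.

In case (b), take $g_*=z^{-1/2}$. Hölder's inequality gives, for all $x>0$,
$$\varphi(x)\ge(g_*^{1/3}+z^{1/3})^3=(1+g_*)(1+\sqrt z)^2 .$$
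Dividing (12) by $1+g_*$ proves both claims. ∎

### A.4 A fixed table of rotations

**Lemma 3.** *Fix $m,\varepsilon,d_U,d_V,\Sigma,\Gamma$. For each integer $r\ge1$, there are a constant $D\ge r$ and a deterministic polynomial-time choice of rational rotations with the following property. For every instance, every set $S$ of size $k$, every $\mathcal V'\subseteq\mathcal V$, and $1\le\ell\le r$,*
$$\big|\operatorname{tr}(XX^T)^\ell-\mathbb E\operatorname{tr}(\tilde X\tilde X^T)^\ell\big|\le n'/r .$$
*Here $X$ uses the chosen rotations, and $\tilde X$ uses the same pattern with independent Haar rotations.*

*Proof.* The graph has bounded degree. We can therefore color $\mathcal V$ greedily, with a constant number of colors, so that distinct vertices within distance $2r$ get distinct colors. We read $O_{v\gamma}$ from a table indexed by the color of $v$ and by $\gamma$.

Expanding the trace writes $\operatorname{tr}(XX^T)^\ell$ as a sum of terms
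$$\operatorname{tr}\prod_{h=1}^\ell O_{v_h\gamma_h}Z_hO_{v_{h+1}\gamma'_h}^T,\qquad Z_h=Y_{v_h\gamma_h}Y_{v_{h+1}\gamma'_h}^T,\qquad v_{\ell+1}=v_1. \tag{13}$$
A term vanishes unless consecutive vertices share a neighbor. So each $v_1$ has at most $Q=(d_Ud_V|\Gamma|^2)^r$ nonzero terms. Within such a term, distinct vertices have distinct colors. Its expectation under a table of independent Haar matrices therefore equals its expectation under fully independent rotations.

Each $Z_h$ has norm at most $\Lambda$ and the form $\sum_{l=1}^{mD}B_l\otimes w_lw_l^T$. Here $B_l$ is a sum of at most $d_Ud_V|\Sigma|$ matrices, each a matrix unit multiplied by two entries of $H$. Thus $B_l$ lies in a finite set that depends neither on $D$ nor on the instance. It follows that, over all instances and selections, (13) defines only $e^{O(D)}$ functions of the table.

After division by $b$, each of these functions is $2r\Lambda^rb^{-1/2}$-Lipschitz. By Fact 2, it deviates from its mean by at least $1/(rQ)$ with probability $e^{-\Omega(D^2)}$. For large $D$, a union bound gives a table for which all these deviations are strictly below $1/(rQ)$. By density, we may take the table rational. It is independent of the instance, so it can be built into the reduction. Summing over the terms (13) proves the lemma. ∎

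All the spectra involved lie in $[0,|\Gamma|\Lambda]$, an interval independent of $r$. By the Weierstrass theorem, for each fixed continuous $\psi$,
$$\operatorname{tr}\psi(XX^T)=\mathbb E\operatorname{tr}\psi(\tilde X\tilde X^T)+o(n')\qquad(r\to\infty), \tag{14}$$
uniformly over instances, $S$ and $\mathcal V'$.

### A.5 Completing the proof

We make two simplifications.

First, replace each left label by $J=\lceil3m/\varepsilon^2\rceil$ copies. This preserves the value and lists each vector at least $J$ times. In a multiset of size at most $k$, at most $k/J$ distinct vectors occur more than $J$ times. Deleting them leaves a selection realizable as a set. By interlacing, the deletion raises the left side of (2) by at most $m/(Jt)\le\varepsilon/3$.

Second, the left side of (2) is $\varepsilon^{-2}$-Lipschitz for $t\ge\varepsilon$. The function $g_m$ is continuous, and (2) is trivial for $t\ge1/\varepsilon$ because $g_m(t)<1/t$.

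It therefore suffices to prove (3), and to prove (2) with error $\varepsilon/3$ for sets and for $t$ in a finite set $\mathcal T$ depending only on $m$ and $\varepsilon$.

Put $\delta=\varepsilon/3$ and $z=(\sqrt m-1)^2+\delta$, so that $(1+\sqrt z)^2>m$. Choose the constants in the following order.

1. Take $\vartheta\in(0,\frac12]$ so small that $m'=m/(1-\vartheta)+\vartheta$ satisfies
$$m'<(1+\sqrt z)^2,\qquad(1-\vartheta)g_{m'}(t)>g_m(t)-\varepsilon/3\quad(t\in\mathcal T).$$
2. Put $L=2m/\vartheta$. Take $\eta$ with $c\eta\le\vartheta$ for each of the finitely many relevant constants $c$ in Lemma 2.
3. Take $\xi$ as in Lemma 1. Fact 1 and the label duplication then fix the degrees, the alphabets and $\Lambda$.

We claim that for all large $r$, the rotations of Lemma 3 map every instance of value at most $\xi$ to the No case. Suppose not. Then for infinitely many $r$, some such instance has a set $S$ violating one fixed condition from our finite list. Adding sensors preserves a violation, so we may assume $|S|=k$. Lemma 1 gives dispersed patterns with $n'\ge(1-\vartheta)n$, and hence $k/n'+c\eta\le m'$.

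Suppose the violated condition is the trace bound at $t\in\mathcal T$. Interlacing, (14) and Lemma 2(a) give
$$\tfrac1n\operatorname{tr}(tI+V_S)^{-1}\ge\tfrac1n\operatorname{tr}(tI+XX^T)^{-1}\ge(1-\vartheta)g_{m'}(t)-o(1).$$
This contradicts the violation for large $r$.

Suppose instead that (3) is violated. The principal submatrix $XX^T$ then has no eigenvalue below $z+2\delta$. Apply (14) to a continuous $\psi\ge0$ that equals $1$ up to $z+\delta$ and $0$ from $z+2\delta$ on. It shows that $\tilde X\tilde X^T$ has $o(n')$ eigenvalues below $z+\delta$ in expectation. Lemma 2(b) gives $(1+\sqrt z)^2\le m'$, a contradiction.

Fix a sufficiently large $r\ge1/\varepsilon$. Then $n\ge D\ge1/\varepsilon$, all gadget sizes are constants, and Fact 1 completes the proof. ∎

## Appendix B. Proof of Theorem 2

Assume $\beta=1$ and $OPT>0$.

**The relaxation.** Put $\omega=OPT/k$ and $\phi(\lambda)=\lambda/(1+\lambda)$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of the matrix of inner products of the vectors in $\Omega^*$. Then $\omega$ is the average of the $\phi(\lambda_i)$. By concavity, $\omega\le\nu/(1+\nu)$.

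By continuity, some $a\in(0,1)$ satisfies $f((1-a)\mathbf 1_{\Omega^*})=ka$. At this point both terms of the minimum in Step 1 equal $ka$. Now
$$\phi((1-a)\lambda)=\frac{(1-a)\phi(\lambda)}{1-a\phi(\lambda)}$$
is a convex function of $\phi(\lambda)$. Jensen's inequality gives $a\ge(1-a)\omega/(1-a\omega)$, that is,
$$a/\omega\ge1-a+a^2\ge3/4 .$$
Suppose $\nu\le2$. If $a\le a_\nu$, then $1-a+a^2\ge\rho(\nu)$ by (4). If $a\ge a_\nu$, then $a/\omega\ge a_\nu(1+\nu)/\nu=\rho(\nu)$. In every case, the relaxation has value at least $\rho(\nu)OPT$.

The ellipsoid method solves this concave problem to the required accuracy, and bisection performs the scaling. Step 1 thus yields a rational $p$ with
$$f(p)\ge(\rho(\nu)-\varepsilon)OPT,\qquad f(p)+\|p\|_1\le k .$$

**The distribution.** The function $\det(I+tV_p)$ is affine in each $p_s$, so
$$\sum_S\mu_p(S)\det(I+tV_S)=\det(I+tV_p). \tag{15}$$
Differentiating at $t=1$ gives $\mathbb E_pf(S)=f(p)$.

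By Cauchy–Binet, $\det(I+tV_S)=\sum_{A\subseteq S}t^{|A|}\det K_A$, where $K_A$ is the matrix of inner products on $A$. Hence $S$ has the law of $A\cup B$, where $B\sim\mu_p$ and, independently, $\Pr(A)\propto\det K_A\prod_{s\in A}p_s$.

The generating function of $|A|$ is $\det(I+tV_p)/\det(I+V_p)$. So $|A|$ is a sum of independent Bernoulli variables with total mean $f(p)$. It follows that $|A|+|B|$ has mean and variance at most $k$, and therefore
$$\mathbb E_p(|S|-k)_+\le\sqrt k/2 .$$

**Deletion.** We have $f(S)=\sum_{s\in S}x_s^T(I+V_S)^{-1}x_s$. Deleting a sensor can only increase the other summands. Deleting the one with the smallest summand thus retains at least a fraction $1-1/|S|$ of the value. Step 3 therefore returns a feasible set of value at least $\hat f(S)$. In particular, $\hat f(S)\le OPT$.

Since $f(S)-\hat f(S)=\hat f(S)(|S|-k)_+/k$, we obtain
$$\mathbb E_p\hat f\ge f(p)-\frac{OPT}{2\sqrt k}.$$

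**Derandomization.** As a function of one coordinate $p_s$, the quantity $\mathbb E_p\hat f$ is a ratio of affine functions with positive denominator. It is monotone, so Step 2 never decreases it.

To compute it, use (15). For $y>0$,
$$\sum_S\mu_p(S)y^{|S|}\det(I+tV_S)=\det(I+tV_{p(y)})\prod_s(1-p_s+yp_s),\qquad p(y)_s=\frac{yp_s}{1-p_s+yp_s}.$$
Interpolation gives all coefficients of this polynomial in $y$ and $t$. Differentiating at $t=1$ gives $\sum_{|S|=j}\mu_p(S)\det(I+V_S)f(S)$ for each $j$. These numbers determine $\mathbb E_p\hat f$ exactly, in polynomial time. ∎

## Appendix C. Proof of Theorem 3

**Running time.** If $OPT>0$, then $|\log OPT|$ is bounded by a polynomial in the input size. We try all powers of $1+\varepsilon$ in this range, cap each run at the step bound below, and return the best set. Consider the run in which $1\le OPT\le1+\varepsilon$ after scaling. Put $\delta=\varepsilon/k$, and note that $n\le T\le2k^2$.

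The maximizer $z$ in $\mathcal B(S)$ is determined by $\operatorname{tr}(V_S-zI)^{-1}=T$. It satisfies $1/T\le\lambda_{\min}(V_S)-z\le1$. Hence
$$-T\le\mathcal B(S)\le n\log(1+\operatorname{tr}V_\Omega)+2T,$$
where the lower bound comes from the choice $z=-1$.

Evaluate $\mathcal B$ to accuracy $\delta/16$ by bisection, and accept an exchange when the computed gain is at least $\delta/4$. Each accepted exchange gains at least $\delta/8$, so the number of steps is polynomial. At termination, no exchange gains more than $\log(1+\delta)$.

**The guarantee.** Let $S$ be the final set and $z$ its maximizer. Put
$$G=(V_S-zI)^{-1},\qquad\tau_s=x_s^TGx_s,\qquad F=\sum_{s\in S}\tau_s=n+zT .$$
Exchanging $s\in S$ for $s'\notin S$ multiplies $\det(V_S-zI)$ by
$$(1-\tau_s)(1+\tau_{s'})+(x_s^TGx_{s'})^2 .$$
The new matrix has at most one non-positive eigenvalue, so it is positive definite whenever this factor is positive. Local optimality therefore gives $(1-\tau_s)(1+\tau_{s'})\le1+\delta$.

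Suppose $F<k$, and let $\tau=\min_{s\in S}\tau_s\le F/k$. Every $s'\notin S$ satisfies $\tau_{s'}-\tau\le(\tau^2+\delta)/(1-\tau)$. The set $\Omega^*$ arises from $S$ by at most $k$ replacements, and $V_{\Omega^*}\succeq I$. Thus
$$T=\operatorname{tr}G\le\sum_{s\in\Omega^*}\tau_s\le F+k\,\frac{\tau^2+\delta}{1-\tau}\le\frac{F+k\delta}{1-F/k}.$$
So $T(1-F/k)\le F+\varepsilon$. This inequality also holds trivially when $F\ge k$. It gives $F\ge kT/(k+T)-\varepsilon$, and hence
$$\lambda_{\min}(V_S)>z=\frac{F-n}T\ge\frac k{k+T}-\frac nT-\varepsilon=(1-\sqrt{n/k})^2-\varepsilon .$$
Since $OPT\le1+\varepsilon$, the theorem follows. ∎
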